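\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}{Property}
\newtheorem{question}{Question}
\def\form#1#2{\left\langle #1 | #2 \right\rangle}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\one{\vec{\mathbf{1}}}
\def\pp{\mathbf{p}}
\def\bp{\bar{\mathbf{p}}}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\def\ee{\mathbf{e}}
\def\dd{\mathbf{d}}
\def\ppi{\boldsymbol{\pi}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\loss{\operatorname{loss}}
\def\avg{\operatorname{avg}}
\def\err{\operatorname{err}}
\def\PPAD{\textbf{\textup{PPAD}}}

\begin{document}

\title{On the Volume of Trade in Homogeneous Exchange Markets:\\
A $1-1/e$ Approximation, Optimal under PCP for PPAD}
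\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We measure prices and an affordable allocation in an exchange economy by their \emph{volume}: the fraction of her optimal utility that a trader receives, averaged by wealth. An equilibrium has volume $1$. For homogeneous concave utilities given by linear programs, we compute an outcome of volume $1-1/e-\epsilon$ in polynomial time. If the supply is multiplied by a constant $C\ge1$, the volume becomes $1-e^{-C}-\epsilon$. Assuming PCP for \PPAD, this is optimal for every $C$: volume $1-e^{-C}+\epsilon$ is \PPAD-hard. For plain Leontief utilities, the same assumption makes volume $1-\Omega(e^{-C}/C^2)$ hard. So the supply factor that an efficient algorithm needs for volume $1-\delta$ in Leontief economies is $(1+o(1))\ln(1/\delta)$, unless $\PPAD\subseteq\textbf{P}$ or the assumption fails.
\end{abstract}

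\section{Introduction}

An \emph{exchange economy} has $m$ divisible goods, one unit of each, and $n$ traders. Two objects describe trader $j$.
\begin{itemize}
\item Her \emph{endowment} $\ee_j$ is a column of a non-negative matrix $\mathbf E$ whose rows sum to $1$. At prices $\pp$ her \emph{wealth} is $\form{\ee_j}{\pp}$.
\item Her \emph{utility} $u_j:\R^m_+\to\R_+$ is non-decreasing and not identically zero. We assume that its hypograph is given as the projection of a cone defined by rational linear inequalities. Thus $u_j$ is piecewise linear, concave, and homogeneous of degree one.
\end{itemize}
We call such an economy \emph{homogeneous PLC}. Linear utilities are examples, and so are the \emph{Leontief} utilities $u_j(\xx)=\min_{i:d_{i,j}>0} x_i/d_{i,j}$. The price of one unit of utility is
\[
c_j(\pp)=\min\{\form{\xx}{\pp}:u_j(\xx)\ge1\},
\]
so the best utility that trader $j$ can afford is $\form{\ee_j}{\pp}/c_j(\pp)$. At an \emph{equilibrium}, the supply suffices to give every trader this utility.

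If wealth does not depend on prices, an equilibrium is the solution of a convex program \cite{Eisenberg}. In an exchange economy, Leontief utilities already encode two-person games \cite{CSVY}. Huang and Teng \cite{HT} used this encoding to prove that inverse-polynomial approximation, in the sense of Deng, Papadimitriou and Safra \cite{DPS}, is \PPAD-hard. They conjectured that every constant error is tractable. Behind their conjecture is the question of how close to equilibrium an efficient algorithm can come.

Their notion asks that each trader receive a given fraction of her best utility. We study the average of these fractions. A \emph{$C$-outcome} consists of prices $\pp\ge0$ with $\|\pp\|_1=1$ and bundles $\xx_1,\dots,\xx_n$ such that
\[
\form{\xx_j}{\pp}\le\form{\ee_j}{\pp}\ \text{ for all $j$},\qquad \sum_j\xx_j\le C\cdot\one .
\]
Its \emph{volume} is $\sum_j u_j(\xx_j)\,c_j(\pp)$. This is the wealth-weighted average of the ratio of achieved to best utility. In a Leontief economy it is also the share of all wealth that is spent on goods put to use, when traders are rationed at the posted prices.

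For every $\epsilon>0$ there is a $1$-outcome of volume at least $1-\epsilon$. To see this, redistribute an $\epsilon$ fraction of every good equally, take an equilibrium \cite{AD}, and scale down the bundles that were not affordable originally. The questions are therefore computational.

\begin{question}[Constant Volume?]
Can a $1$-outcome whose volume is at least an absolute constant be found in polynomial time?
\end{question}

\begin{question}[Best Volume?]
What is the largest volume that a polynomial-time algorithm can guarantee, and how does it grow with $C$?
\end{question}

We answer both questions for homogeneous PLC economies. The lower bounds assume PCP for \PPAD\ \cite{BPR}, of which a proof has recently been announced \cite{OpenAI}. Let $C\ge1$ be any rational constant.
\begin{itemize}
\item Volume $1-e^{-C}-\epsilon$ can be reached in time polynomial in the input length and $1/\epsilon$ (Theorem~\ref{thm:alg}). This needs no complexity assumption.
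\item Assuming PCP for \PPAD, volume $1-e^{-C}+\epsilon$ is \PPAD-hard for every constant $0<\epsilon<e^{-C}$ (Theorem~\ref{thm:hard}). With the true supply, the threshold is thus exactly $1-1/e$.
\item Under the same assumption, volume $1-e^{-C-2}/(2C(C+2))$ is \PPAD-hard for Leontief economies (Theorem~\ref{thm:leontief}).
\end{itemize}
The exact lower bound uses Leontief utilities in which certain baskets of goods are interchangeable. For plain Leontief utilities we determine the missing volume only up to a factor $O(C^2)$.

The algorithm raises a floor under the prices in small steps. Wealth that the floor guarantees can be treated as fixed, and each step is a convex program. Only the wealth created by the last $e^{-C}$ of the price mass is left unspent.

The lower bound follows the money, which flows from the buyer of a good to its owner. We build economies in which a flow without cycles carries volume at most about $1-e^{-C}$, so a better outcome contains a circulation. The traders of these economies are online forecasters. The owner of a good forecasts nearly as well as its buyers, and much better unless their forecasts encode a solution of the \PPAD\ instance. Forecasts cannot keep improving around a cycle, so every substantial circulation reveals a solution.

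\section{Notations}

Vectors are written in bold, $\form{\mathbf a}{\mathbf b}$ is the dot product, and $\one$ is the all-ones vector. We also use the following.
\begin{itemize}
\item $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$.
\item $t_{\le\ell}$ and $t_{<\ell}$ are prefixes of a sequence $t$.
\item To \emph{round} a number to a grid is to take a nearest grid point, with ties broken downward.
\end{itemize}
Each $c_j$ is concave, homogeneous and non-decreasing. At positive prices it is positive, and its supergradients are the cheapest bundles of unit utility. We always have $\form{\xx}{\pp}\ge u_j(\xx)c_j(\pp)$. In particular, a trader contributes at most her wealth to the volume.

\section{Approximate Fixed Points of Circuits}

In \textsc{Pure-Circuit} \cite{Pure}, nodes take values in $\{0,1,\bot\}$, and each node is the output of exactly one gate. There are two kinds of gate.
\begin{itemize}
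\item A \textsc{Nand} gate must output $0$ if both inputs are $1$, and $1$ if some input is $0$.
\item A \textsc{Purify} gate has one input and two outputs. At least one output must be in $\{0,1\}$, and an input in $\{0,1\}$ must be copied to both.
\end{itemize}

\begin{assumption}[PCP for PPAD]\label{as:pcp}
For some constant $\delta_0>0$, it is \PPAD-hard to satisfy a $1-\delta_0$ fraction of the gates of a \textsc{Pure-Circuit} instance.
\end{assumption}

By \cite[Theorem 2.2]{DFHM26}, this is equivalent to the corresponding statement for generalized circuits, which is proved in the preprint \cite{OpenAI}. We use an analytic form of it.

\begin{lemma}[Circuits as Maps]\label{lem:map}
A \textsc{Pure-Circuit} instance with $N$ nodes yields a map $f:[0,1]^N\to[0,1]^N$ as follows. Each $f_w$ is an explicit piecewise-linear function of two coordinates, its \emph{inputs}, and is $4$-Lipschitz in the maximum norm. Every $\zz$ with
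\begin{equation}\label{eq:sol}
\frac1N\sum_w(f_w(\zz)-z_w)^2\le\epsilon_0:=\delta_0/32
\end{equation}
gives an assignment that satisfies a $1-\delta_0$ fraction of the gates.
\end{lemma}

\begin{proof}
Let $\mathrm{ramp}_{a,b}(x)$ be $(x-a)/(b-a)$ clipped to $[0,1]$. For a \textsc{Nand} gate with input values $x,x'$, use $1-\mathrm{ramp}_{1/4,3/4}(\min(x,x'))$. For the outputs of a \textsc{Purify} gate use $\mathrm{ramp}_{1/4,1/2}$ and $\mathrm{ramp}_{1/2,3/4}$, listing the input twice.

Read $z_w\le1/4$ as $0$, read $z_w\ge3/4$ as $1$, and read other values as $\bot$. A gate is then satisfied if $|f_w(\zz)-z_w|\le1/4$ at its outputs. At most $16\epsilon_0N$ nodes violate this, and there are at least $N/2$ gates.
\end{proof}

We call a vector satisfying (\ref{eq:sol}) a \emph{solution}.

\section{The Volume of Trade: Algorithm and Hardness}

This section gives the algorithm with its proof. It then describes the reduction and derives the lower bounds from two lemmas, which are proved in the next two sections.

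\subsection{Raising a Floor under the Prices}

\begin{theorem}[Volume $1-e^{-C}$ Is Attainable]\label{thm:alg}
Fix a rational $C\ge1$. Given a homogeneous PLC economy and $\epsilon>0$, a $C$-outcome of volume at least $1-e^{-C}-\epsilon$ can be computed in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

The algorithm has a number of rounds $R$ and two accuracies $\gamma,\xi\in(0,1/2]$. Let $\eta=C/(C+R)$. For a floor $\bp^r$, write
\[
b_j^r=\form{\ee_j}{\bp^r},\qquad y_r=1-\|\bp^r\|_1,\qquad \cP_r=\{\pp\ge\bp^r:\|\pp\|_1=1\}.
\]

\begin{quotation}
\noindent{\bf Algorithm} {\tt RisingFloor}
\begin{itemize}
\item[1.] Let $\bp^0=(\gamma/m)\one$.
\item[2.] For $r=0,\dots,R-1$, find $\pp^r\in\cP_r$ that maximizes, up to $\xi$,
\[
\sum_j b_j^r\Big(\eta\ln c_j(\pp)-(1-\eta)\frac{c_j(\bp^r)}{c_j(\pp)}\Big),
\]
and let $\bp^{r+1}=(1-\eta)\bp^r+\eta\pp^r$.
\item[3.] Find $\pp\in\cP_R$ that maximizes $\sum_jb_j^R\ln c_j(\pp)$ up to $\xi$.
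\item[4.] Return the $C$-outcome of largest volume with prices $\pp$.
\end{itemize}
\end{quotation}

The floors increase, and $y_r=(1-\gamma)(1-\eta)^r$. The analysis uses the potential
\[
\Phi_r=\max_{\pp\in\cP_r}\ \sum_jb_j^r\Big(1-\frac{c_j(\bp^r)}{c_j(\pp)}\Big).
\]
It bounds the guaranteed wealth that can be spent on the part of the prices above the floor, however that part is chosen later.

\begin{lemma}[One Round]\label{lem:round}
$\Phi_{r+1}\le(1-\eta)\Phi_r+\eta y_r+3(m/\gamma)\sqrt\xi$.
\end{lemma}

\begin{proof}
Fix $\pp\in\cP_{r+1}\subseteq\cP_r$, and let
\[
b_j=b_j^r,\qquad w_j=(1-\eta)\frac{c_j(\bp^r)}{c_j(\pp^r)}+\eta\le1,\qquad \rho_j=\frac{c_j(\pp)}{c_j(\pp^r)}\le\frac m\gamma .
\]
Move from $\pp^r$ to $(1-\tau)\pp^r+\tau\pp$, where $\tau=\gamma\sqrt\xi/m$. By concavity, $c_j$ is multiplied by at least $x_j=1+\tau(\rho_j-1)\ge1/2$. Since $\ln x\ge1-1/x$, the objective of Step 2 grows by at least
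\[
\sum_jb_jw_j(1-1/x_j)\ge\tau\sum_jb_jw_j(\rho_j-1)-2\tau^2(m/\gamma)^2 .
\]
It grows by at most $\xi$, so $\sum_jb_jw_j(\rho_j-1)\le3(m/\gamma)\sqrt\xi$.

Concavity also gives $c_j(\bp^{r+1})\ge w_jc_j(\pp^r)$. Using $1/\rho\ge2-\rho$, we get
\[
\sum_jb_j\Big(1-\frac{c_j(\bp^{r+1})}{c_j(\pp)}\Big)\le\sum_jb_j(1-w_j)+\sum_jb_jw_j(\rho_j-1).
\]
The first sum on the right is at most $(1-\eta)\Phi_r$. Finally, replacing $b_j^r$ by $b_j^{r+1}$ adds total wealth $\eta y_r$, and so adds at most that much to the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We have $\Phi_0/y_0\le2\gamma$, $\eta/(1-\eta)=C/R$, and $y_r\ge e^{-C}/2$ for $r\le R$. Divide Lemma~\ref{lem:round} by $y_{r+1}$ and sum over $r$. For $\xi$ inverse-polynomially small in $m$, $R$ and $1/\gamma$, this gives
\[
\Phi_R/y_R\le C+3\gamma .
\]

Let $b_j=b_j^R$, and let $\pp^\circ$ be an exact maximizer in Step 3. By the optimality condition, there are bundles with $\form{\xx_j}{\pp^\circ}=u_j(\xx_j)c_j(\pp^\circ)=b_j$ whose sum $\mathbf g$ satisfies $\form{\mathbf g}{\pp'}\le\form{\mathbf g}{\pp^\circ}$ for all $\pp'\in\cP_R$. Let $\pp'$ put all the mass above the floor on good $i$. Then
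\[
y_Rg_i\le\sum_j\form{\xx_j}{\pp^\circ-\bp^R}\le\sum_jb_j\Big(1-\frac{c_j(\bp^R)}{c_j(\pp^\circ)}\Big)\le\Phi_R .
\]
Hence $\mathbf g\le(C+3\gamma)\one$. At the prices $\pp^\circ$, these bundles have volume $\sum_jb_j=1-y_R$.

We now pass to the computed $\pp$. Let $\rho_j=c_j(\pp)/c_j(\pp^\circ)$ and $s_j=\form{\xx_j}{\pp}$. Then
\[
s_j\ge b_j\rho_j,\qquad \sum_js_j\le\sum_jb_j,\qquad \sum_jb_j\ln\rho_j\ge-\xi .
\]
So $\sum_jb_j(\rho_j-1-\ln\rho_j)\le\xi$. Since $(1-\rho)_+^2\le2(\rho-1-\ln\rho)$, it follows that $\sum_jb_j(1-\rho_j)_+\le\sqrt{2\xi}$.

Scale down every bundle with $s_j>b_j$ until it costs $b_j\le\form{\ee_j}{\pp}$. This loses volume at most
\[
\sum_j(s_j-b_j)_+\le\sum_j(b_j-s_j)_+\le\sqrt{2\xi}.
\]
Then scale all bundles by $C/(C+3\gamma)$. The result is a $C$-outcome of volume at least $1-y_R-3\sqrt\xi-3\gamma$. As $y_R\le(1+C/R)^{-R}=e^{-C}+O(1/R)$, it suffices to take $R$ and $1/\gamma$ of order $1/\epsilon$.

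Steps 2 and 3 maximize concave $O(m/\gamma)$-Lipschitz functions over a simplex, and linear programming evaluates each $c_j$ and a supergradient. The ellipsoid method \cite{GLS} therefore solves them in polynomial time. We may take $(\pp^r-\bp^r)/y_r$ on a fixed grid of inverse-polynomial mesh, which keeps all encodings polynomial. Step 4 is a linear program.
\end{proof}

\subsection{Reduction from CIRCUIT to EXCHANGE}\label{sec:red}

Let $f$ be as in Lemma~\ref{lem:map}. The construction has constant integer parameters $k$, $s$, $L$ and $D\ge2$.

\paragraph{Blocks and slots.}
A \emph{window} is a sequence of $s$ nodes, with repetition allowed. It has $3s$ \emph{positions} $(r,h)\in[s]\times\{0,1,2\}$. Position $(r,0)$ holds the $r$th node, and positions $(r,1)$ and $(r,2)$ hold that node's inputs. A \emph{block} is a sequence of $k$ windows, and $\cB$ is the set of all blocks.

Let $T=([s]\times\{0,1,2\})^k$. A \emph{slot} is a pair $\sigma=(B,t)\in\Omega=\cB\times T$. Its \emph{point} $v(\sigma)\in[N]^k$ has as its $\ell$th coordinate the node at position $t_\ell$ of the $\ell$th window. Let $\Omega_v$ be the set of slots with point $v$, and let $\nu(v)=|\Omega_v|/|\Omega|$. This is a product distribution with full support.

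\paragraph{Forecasters.}
Let $\Sigma=\{0,1/k,\dots,1\}$. A \emph{forecaster} $\alpha$ maps sequences over $\Sigma$ of length less than $k$ to $\Sigma$. On a sequence $a\in\Sigma^k$ it predicts $\alpha_\ell=\alpha(a_{<\ell})$ at \emph{level} $\ell$, and its loss is
\[
\loss(\alpha)=\sum_{\ell=1}^k(\alpha_\ell-a_\ell)^2 .
\]
The set $\cA$ of forecasters depends only on $k$.

\paragraph{Goods.}
There is one good $i$ for every block $B_i$ and every table $d_i:T\times\cA\to\{0,1/L,\dots,1\}$ such that $q_i=d_i^{\,D}$ satisfies
\begin{equation}\label{eq:good}
\sum_{t,\alpha}q_i(t,\alpha)\le|T| .
\end{equation}
Let $q_i(t_{\le\ell},\alpha)$ be the sum of $q_i(t',\alpha)$ over all $t'$ that extend $t_{\le\ell}$.

\paragraph{Owners.}
We assign a forecaster $o_i(t)$ to each good $i$ and each $t\in T$. On a sequence $a$, first pool the forecasters listed by $q_i$. Starting from $\omega_0(\alpha)=1$, let
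\begin{equation}\label{eq:prod}
\begin{aligned}
g_\ell&=\frac{\sum_\alpha q_i(t_{\le\ell},\alpha)\,\omega_{\ell-1}(\alpha)\,\alpha_\ell}{\sum_\alpha q_i(t_{\le\ell},\alpha)\,\omega_{\ell-1}(\alpha)},\\
\omega_\ell(\alpha)&=\omega_{\ell-1}(\alpha)\big(1+\tfrac14(a_\ell-g_\ell)(\alpha_\ell-g_\ell)\big),
\end{aligned}
\end{equation}
with $g_\ell=0$ if the denominator vanishes. For a given good, $g_\ell$ depends only on $t_{\le\ell}$ and $a_{<\ell}$.

Next, apply the circuit. If $t_\ell=(r,0)$ holds node $w$, let $g'_\ell$ be $f_w$ applied to the two values that $g_\ell$ takes when $t_\ell$ is replaced by $(r,1)$ and by $(r,2)$. Otherwise let $g'_\ell=g_\ell$.

Finally, pool the two forecasts $g$ and $g'$ by rule (\ref{eq:prod}), with both $q$-weights equal to $1$, and round the predictions to $\Sigma$. The result is $o_i(t)$.

\paragraph{The basket economy.}
There is a trader $(v,\alpha)$ for each point and each forecaster. For every good $i$ and every $t$, trader $(v(B_i,t),o_i(t))$ receives $1/|T|$ units of good $i$ in her endowment. Trader $(v,\alpha)$ has the demand vector
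\[
d_{v,\alpha}(i)=\frac1{|T|}\sum_{t:\,v(B_i,t)=v}d_i(t,\alpha).
\]
The \emph{basket} of a block is one unit of each of its goods. Utilities are Leontief, except that a trader may use any basket in place of any other:
\[
u_{v,\alpha}(\xx)=\max\Big\{u:\ \exists\,\mathbf y\in\R^{\cB},\ \sum_By_B=0,\ \ x_i+y_{B_i}\ge u\,d_{v,\alpha}(i)\text{ for all }i\Big\}.
\]
Call $\ppi\ge0$ \emph{balanced} if all blocks have the same total price under $\ppi$. For balanced $\ppi$ we have $\form{\xx}{\ppi}\ge u_{v,\alpha}(\xx)\form{\dd_{v,\alpha}}{\ppi}$, so the utilities are finite. Linear programming duality gives
\begin{equation}\label{eq:cost}
c_{v,\alpha}(\pp)=\max\{\form{\dd_{v,\alpha}}{\ppi}:\ \ppi\le\pp,\ \ppi\text{ balanced}\}.
\end{equation}

\paragraph{The Leontief economy.}
The goods are the same. Let $\kappa=1/(2C+4)$. There are two kinds of trader.
\begin{itemize}
\item For each slot $\sigma=(B,t)$ and each $\alpha$, trader $(\sigma,\alpha)$ owns a $(1-\kappa)/|\Omega_v|$ share of the endowment of $(v,\alpha)$ above, where $v=v(\sigma)$. Per unit of utility she needs $d_i(t,\alpha)/|T|$ of each good $i$ in block $B$.
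\item For each block $B$, a \emph{block trader} owns $\kappa/|\cB|$ of every good. Per unit of utility she needs one basket of $B$.
\end{itemize}
Both economies can be built in time polynomial in $N$.

\subsection{The Hardness of Larger Volume}

For prices $\pp$, let $b_v(\alpha)$ be the wealth that $(v,\alpha)$ has in the basket economy. Let $\beta_v$ be $b_v$ normalized to a distribution on $\cA$, and let it be uniform if $b_v=0$.

\begin{definition}[Circulation]
A \emph{$K$-circulation} for $\pp$ is a probability distribution $\mu$ on triples $(i,t,\alpha)$ such that, with $v=v(B_i,t)$,
\begin{itemize}
\item[\textup{(a)}] $\mu(i,t,\alpha)\le K\,p_i\min\{q_i(t,\alpha),\beta_v(\alpha)\}/|T|$;
\item[\textup{(b)}] each slot has probability at most $K/|\Omega|$ of being $(B_i,t)$;
\item[\textup{(c)}] $(v,\alpha)$ and $(v,o_i(t))$ have the same distribution.
\end{itemize}
\end{definition}

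Let $\delta_C=e^{-C-2}/(2C(C+2))$.

\begin{lemma}[Large Volume Circulates]\label{lem:circ}
Fix $C\ge1$ and $\epsilon>0$. There are $D$ and $K$ such that the following holds for every $k$ and all sufficiently large $s$ and $L$, independently of $N$. The prices of a $C$-outcome have a $K$-circulation if
\begin{itemize}
\item its volume is at least $1-e^{-C}+\epsilon$ in the basket economy, or
\item its volume is at least $1-\delta_C$ in the Leontief economy.
\end{itemize}
\end{lemma}

\begin{lemma}[Circulations Reveal Solutions]\label{lem:dec}
For every $K$ there is $k$ such that the following holds for all sufficiently large $s$, independently of $N$, and for all $D$ and $L$. From rational prices that have a $K$-circulation, a solution can be computed in polynomial time.
\end{lemma}

It is essential that $K$ does not depend on $k$ in Lemma~\ref{lem:circ}.

\begin{theorem}[Volume $1-e^{-C}$ Is the Threshold]\label{thm:hard}
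Assume PCP for \PPAD. For all rational constants $C\ge1$ and $0<\epsilon<e^{-C}$, it is \PPAD-hard to find a $C$-outcome of volume at least $1-e^{-C}+\epsilon$ in a homogeneous PLC economy.
\end{theorem}

\begin{theorem}[Leontief Economies]\label{thm:leontief}
Assume PCP for \PPAD. For every rational constant $C\ge1$, it is \PPAD-hard to find a $C$-outcome of volume at least $1-\delta_C$ in a Leontief economy.
\end{theorem}

\begin{proof}[Proof of both theorems]
Take $D$ and $K$ from Lemma~\ref{lem:circ}, then $k$ from Lemma~\ref{lem:dec}, and then $s$ and $L$ large enough for both. The prices of such an outcome yield a solution, and Lemma~\ref{lem:map} applies.
\end{proof}

\begin{corollary}[The Supply Needed for Volume $1-\delta$]
Assume PCP for \PPAD\ and $\PPAD\not\subseteq\textbf{\textup{P}}$, and let $0<\delta<1/e$. Consider the infimum of the constants $C$ for which volume $1-\delta$ can be guaranteed in polynomial time. For homogeneous PLC economies it equals $\ln(1/\delta)$. For Leontief economies it lies between $\ln(1/\delta)-2\ln\ln(1/\delta)-O(1)$ and $\ln(1/\delta)$.
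\end{corollary}

\section{The Market Analysis}

In this section we prove Lemma~\ref{lem:circ} for both economies. Let $0<\gamma<1$ be small in terms of $C$ and $\epsilon$. Choose $D$, and then $\eta\in(0,1)$, so that with $\theta=1/D$,
\[
4C\theta\le\gamma/2,\qquad \eta+(C+1)\eta^\theta\le\gamma/2 .
\]
Let $\Lambda=((C+1)/\gamma)^2\ge4C$ and $K=\Lambda/(\eta\gamma)$.

Fix a $C$-outcome. Let $u(\sigma,\alpha)$ be the utility of trader $(v(\sigma),\alpha)$ in the basket economy, and of trader $(\sigma,\alpha)$ in the Leontief economy. Let $p_B$ be the total price of block $B$, and let
\[
P_v=\frac1{\nu(v)}\sum_\alpha b_v(\alpha).
\]
Then $P_v$ is the average of $|\cB|p_B$ over the slots in $\Omega_v$, and $\E_\nu P_v=1$. We first establish three properties.

\begin{property}[Blocks Are Samplers]\label{pr:samp}
Let $F:[N]^k\to[0,1]$. The average of $F(v(B,t))$ over $t\in T$ changes by at most $1/s$ when one of the $ks$ nodes of $B$ is changed. For a uniformly random block, it has mean $\E_\nu F$ and variance at most $k/s$.
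\end{property}

\begin{proof}
Each of the $ks$ nodes affects a $1/s$ fraction of the $t\in T$. The variance bound is then the Efron--Stein inequality.
\end{proof}

For $\tau>0$, define functions of $(\sigma,\alpha)$ by
\[
S_\tau=\min\{1,(u/\tau)^{1/(1-\theta)}\},\qquad W_\tau=u\,S_\tau^{\,\theta}.
\]
Then $W_\tau\ge\tau S_\tau$, with equality when $S_\tau<1$. Write $S=S_{4C}$, $W=W_{4C}$, and $\bar W(\sigma)=\sum_\alpha W(\sigma,\alpha)$.

\begin{property}[Capacity]\label{pr:cap}
The average of $\bar W$ over $\Omega$ is at most $C+\gamma$. In the Leontief economy, so is its average over the slots of each block.
\end{property}

\begin{proof}
Let $\E$ denote the average over $\Omega$ in the basket economy, and over one fixed block in the Leontief economy. Choose one good from each block, and let $d(\sigma,\alpha)$ be the entries of the chosen tables. Then
\begin{equation}\label{eq:supply}
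\E\sum_\alpha d(\sigma,\alpha)\,u(\sigma,\alpha)\le C .
\end{equation}
In the Leontief economy this is the supply constraint of the chosen good. In the basket economy it follows by valuing all bundles at the balanced prices that put $1/|\cB|$ on each chosen good. Taking $d$ to be the indicator of a single forecaster shows that $\E\sum_\alpha u\le|\cA|C$.

We claim that
\begin{equation}\label{eq:witness}
\E\sum_\alpha S_\tau\le\tfrac12\quad\Longrightarrow\quad\E\sum_\alpha W_\tau\le C+\gamma .
\end{equation}
In each block, let $d$ be the largest multiple of $1/L$ not exceeding $S_\tau^{\,\theta}$, provided that $\sum_{t,\alpha}S_\tau\le|T|$ in that block. Otherwise let $d=0$. Either choice satisfies (\ref{eq:good}).

In the Leontief economy the proviso holds. In the basket economy $S_\tau$ depends on a slot only through its point. Conditioned on the point of a random slot, the proviso fails for its block with probability at most $16|\cA|^2k/s$, once $s\ge4|\cA|k$. Indeed, by Property~\ref{pr:samp}, fixing the $k$ nodes that the slot uses shifts the block average of $\sum_\alpha S_\tau$ by at most $1/4$, and Chebyshev's inequality applies. So (\ref{eq:supply}) gives
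\[
\E\sum_\alpha W_\tau\le C+|\cA|C\,\big(1/L+16|\cA|^2k/s\big),
\]
which proves (\ref{eq:witness}) for large $s$ and $L$.

If $\E\sum_\alpha S_{4C}>1/2$, then by continuity $\E\sum_\alpha S_\tau=1/2$ for some $\tau>4C$. This gives $\E\sum_\alpha W_\tau>2C$, contrary to (\ref{eq:witness}). Hence (\ref{eq:witness}) applies with $\tau=4C$.
\end{proof}

We now write the volume as a flow. In the basket economy, let $\ppi^{v,\alpha}$ attain the maximum in (\ref{eq:cost}). In the Leontief economy, let $\ppi^{v,\alpha}=\pp$. For $\sigma=(B_i,t)$ and $v=v(\sigma)$, define
\[
\phi(i,t,\alpha)=u(\sigma,\alpha)\,d_i(t,\alpha)\,\pi_i^{v,\alpha}/|T| .
\]
We regard this as money sent from $\alpha$ to $o_i(t)$ at the point $v$. Apart from the block traders, each trader's contribution to the volume is the sum of her terms $\phi$. That sum is at most her wealth.

Call a slot \emph{regular} if $\bar W(\sigma)\le\Lambda$ and, in the Leontief economy only, $P_{v(\sigma)}\le\sqrt\Lambda$. In the basket economy, regularity depends only on the point.

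\begin{property}[Acyclic Flow]\label{pr:acyc}
Suppose $\pp$ has no $K$-circulation. Then there are a flow $0\le\phi^*\le\phi$ and, at each point, a linear order $\prec$ on $\cA$ such that
\begin{itemize}
\item[\textup{(i)}] $\sum(\phi-\phi^*)\le2\gamma$;
\item[\textup{(ii)}] $\phi^*(i,t,\alpha)\le W(\sigma,\alpha)\,\pi_i^{v,\alpha}/|T|$;
\item[\textup{(iii)}] in a regular slot, $\phi^*(i,t,\alpha)>0$ only if $\alpha\prec o_i(t)$.
\end{itemize}
\end{property}

\begin{proof}
For every $q\in[0,1]$,
\[
uq^\theta\le W\cdot 1[q\ge\eta S]+\eta^\theta W+4C\theta q .
\]
Indeed, if $u>0$ then $uq^\theta=W(q/S)^\theta$. This is at most $\eta^\theta W$ if $q<\eta S$, and at most $W$ if $S=1$. If $S<1$, it is at most $W(1+\theta q/S)=W+4C\theta q$.

Apply this with $q=q_i(t,\alpha)$, and lower $\phi$ where necessary so that it is at most $W\cdot1[q\ge\eta S]\,\pi_i^{v,\alpha}/|T|$. We have
\[
\sum_{i,t,\alpha}W\pi_i^{v,\alpha}/|T|\le C+1,\qquad\sum_{i,t,\alpha}q_i(t,\alpha)\,\pi_i^{v,\alpha}/|T|\le1 .
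\]
The first bound follows from Property~\ref{pr:cap}; in the basket economy we use that $\ppi^{v,\alpha}$ has mass at most $1/|\cB|$ in each block. The second follows from (\ref{eq:good}). So we have removed at most $(C+1)\eta^\theta+4C\theta$.

In regular slots, next delete all flow out of those $\alpha$ with $W(\sigma,\alpha)>\Lambda\beta_v(\alpha)/\eta$. These $\alpha$ have $\beta_v$-measure at most $\eta$, and the wealth at a point or slot is distributed according to $\beta_v$. So this removes at most $\eta$. In total we have removed at most $\gamma$.

In a regular slot we have $W\le\Lambda S$. The remaining flow there therefore satisfies inequality (a) with $\Lambda/\eta$ in place of $K$. Its total in the slot is at most $\Lambda/|\Omega|$. In the basket economy this holds because $\bar W\le\Lambda$. In the Leontief economy it holds because the traders of the slot have wealth at most $P_v/|\Omega|$.

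At each point, view the remaining flow in regular slots as a weighted multigraph on $\cA$. Cancel directed cycles, including loops, until none is left. If the cancelled flow had total at least $\gamma$, its normalization would be a $K$-circulation. So its total is less than $\gamma$. Let $\phi^*$ be what is left in all slots, and let $\prec$ be a topological order of the multigraph.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:circ}]
Suppose there is no $K$-circulation, and take $\phi^*$ and $\prec$ from Property~\ref{pr:acyc}. At a point $v$, let
\[
Q_\alpha=\frac1{\nu(v)}\sum_{\alpha'\succ\alpha}b_v(\alpha').
\]
The intervals $[Q_\alpha,\,Q_\alpha+b_v(\alpha)/\nu(v)]$ partition $[0,P_v]$. For $b,w,x\ge0$ and $\lambda>0$ we will use
\begin{equation}\label{eq:lag}
\min(b,wx)\le\lambda w+b\,(1-\lambda/x)_+ ,
\end{equation}
where the last term is $0$ if $x=0$. This is clear for $x\le\lambda$. Otherwise the right side is a convex combination of $wx$ and $b$.

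\medskip\noindent\emph{The basket economy.}
Let $\lambda=e^{-C}$ and $\rho=|\cB|\min_Bp_B\le1$. Each $\ppi^{v,\alpha}$ has mass at most $\rho/|\cB|$ per block, and $P_v\ge\rho$ for all $v$. Define
\[
h(x)=\Big(1-\frac{\lambda}{\min(\rho,x)}\Big)_+,\qquad I(P)=\int_0^Ph(x)\,dx .
\]
At a regular point, (ii) and (iii) bound the flow $\phi^*$ out of $\alpha$ by
\[
\min\{b_v(\alpha),\ \nu(v)\,W(v,\alpha)\min(\rho,Q_\alpha)\}.
\]
Apply (\ref{eq:lag}) and sum over $\alpha$. Since $h$ is non-decreasing, the flow at $v$ is at most $\nu(v)\big(\lambda\bar W(v)+I(P_v)\big)$.

At an irregular point the same argument applies with $\rho$ in place of $\min(\rho,Q_\alpha)$. It replaces $I(P_v)$ by $P_vh(\rho)\le I(P_v)+1$. By Property~\ref{pr:cap}, the irregular points have measure at most $\gamma$.

The function $I$ is affine on $[\rho,\infty)$, so
\[
\E_\nu I(P_v)=I(1)\le\int_\lambda^1(1-\lambda/x)\,dx=1-\lambda-\lambda C .
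\]
By (i), the volume is at most
\[
\lambda(C+\gamma)+(1-\lambda-\lambda C)+3\gamma\le1-e^{-C}+4\gamma .
\]
This proves the first claim when $4\gamma<\epsilon$.

\medskip\noindent\emph{The Leontief economy.}
Let $\rho=\kappa/C$ and $\lambda=\rho e^{-C-2}=\delta_C$. Call a trader's wealth minus her contribution to the volume her \emph{shortfall}. Suppose that the total shortfall is at most $\lambda$.

The block trader of $B$ has utility at most $C$ and unit cost $p_B$. Hence $\sum_B(\kappa/|\cB|-Cp_B)_+\le\lambda$, and Jensen's inequality gives
\begin{equation}\label{eq:spread}
\E_\nu\min(1,P_v/\rho)\ge1-\lambda/\kappa .
\end{equation}
Call $v$ \emph{light} if $P_v\le\sqrt\Lambda$. The other points have measure at most $\gamma$. The irregular slots at light points hold wealth at most $\sqrt\Lambda\,(C+1)/\Lambda=\gamma$ in total.

For a slot $\sigma=(B,t)$, let $Q_{\sigma,\alpha}$ be $|\cB|$ times the total price of the goods $i$ of $B$ with $o_i(t)\succ\alpha$. Its average over $\Omega_v$ is $Q_\alpha$. Let $b$ be the wealth of trader $(\sigma,\alpha)$, which is the same for all $\sigma\in\Omega_v$. If $\sigma$ is regular, her flow $\phi^*$ is at most $\min\{b,\ W(\sigma,\alpha)Q_{\sigma,\alpha}/|\Omega|\}$. By (\ref{eq:lag}), this is at most
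\[
\frac{\lambda W(\sigma,\alpha)}{|\Omega|}+b-b\,\frac{\lambda}{\lambda+Q_{\sigma,\alpha}} .
\]
Sum over the slots at light points, and use the convexity of $\lambda/(\lambda+x)$. The total shortfall is at least
\[
(1-\kappa)\sum_{v\text{ light}}\ \sum_\alpha b_v(\alpha)\frac{\lambda}{\lambda+Q_\alpha}\ -\ \lambda(C+\gamma)-3\gamma .
\]
The inner sum is at least $\nu(v)\lambda\ln(1+P_v/\lambda)$. By concavity of the logarithm, that is at least $\nu(v)\lambda(C+2)\min(1,P_v/\rho)$. With (\ref{eq:spread}), the shortfall is at least
\[
\lambda\big((C+2)(1-\kappa-\lambda/\kappa)-C\big)-(C+6)\gamma .
\]
Now $(C+2)\kappa=1/2$ and $(C+2)\lambda/\kappa\le3e^{-3}<1/4$. So the shortfall is at least $\frac54\lambda-(C+6)\gamma$. For small $\gamma$ this exceeds $\lambda$, a contradiction.
\end{proof}

\section{The Circulation Analysis}

In this section we prove Lemma~\ref{lem:dec}. Let $\mu$ be a $K$-circulation. We will choose two constants $M$ and $R$, then $k\ge R$, and then $s$. All $O(\cdot)$ terms hide absolute constants.

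We first list the vectors that the decoder tries. Fix a set $J\subseteq[k]$ of levels and \emph{hints} $y_\ell\in\{0,1/M,\dots,1\}$ for $\ell\in J$. For each point $v$ we define \emph{candidates} $\zz^1,\dots,\zz^k\in[0,1]^N$ and a sequence $a\in\Sigma^k$, level by level. Given $a_{<\ell}$, let
\begin{equation}\label{eq:cand}
\begin{aligned}
\psi_\ell(\alpha)&=\prod_{\ell'\in J,\ \ell'<\ell}\big(1-\tfrac12(\alpha_{\ell'}-y_{\ell'})^2\big),\\
z_w^\ell&=\frac{\E_{v'}\sum_\alpha\beta_{v'}(\alpha)\psi_\ell(\alpha)\alpha_\ell}{\E_{v'}\sum_\alpha\beta_{v'}(\alpha)\psi_\ell(\alpha)} .
\end{aligned}
\end{equation}
Here $v'$ is drawn from $\nu$, conditioned on beginning with $(v_{<\ell},w)$. Let $a_\ell$ be $f_{v_\ell}(\zz^\ell)$ rounded to $\Sigma$. Note that $\zz^\ell$ depends on $v$ only through $v_{<\ell}$, and $a_\ell$ only through $v_{\le\ell}$.

Over all choices of $J$, hints and $v$, there are polynomially many candidates, each computable from $\pp$ in polynomial time. The decoder tests them all against (\ref{eq:sol}). We assume that none is a solution and derive a contradiction.

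For a triple $(i,t,\alpha)$, we evaluate $\alpha$, $g$, $g'$ and $o_i(t)$ on the sequence $a$ of the point $v(B_i,t)$. Define
\[
Y=\tfrac12\sum_\ell(\alpha_\ell-g_\ell)^2+\big(\loss(g)-\loss(g')\big)_+\ \ge0 .
\]

\begin{property}[No Improvement around a Cycle]\label{pr:cycle}
For every fixed $J$ and all fixed hints, $\E_\mu Y\le8\ln K+7$.
\end{property}

\begin{proof}
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, rule (\ref{eq:prod}) gives
\[
\ln\omega_k(\alpha)\ge\tfrac14\sum_\ell(a_\ell-g_\ell)(\alpha_\ell-g_\ell)-\tfrac1{16}\sum_\ell(\alpha_\ell-g_\ell)^2 .
\]
Expanding the two losses, we obtain
\begin{equation}\label{eq:regret}
\loss(g)+\tfrac12\sum_\ell(\alpha_\ell-g_\ell)^2\le\loss(\alpha)+8\ln\omega_k(\alpha).
\end{equation}

Fix the good $i$. Among the $t$ with a given prefix $t_{\le\ell}$, the numbers $a_{\le\ell}$, $g_\ell$ and $\omega_{\ell-1}(\alpha)$ do not vary, and $g_\ell$ is the weighted mean of the $\alpha_\ell$. So the update at level $\ell$ preserves $\sum_{t,\alpha}q_i(t,\alpha)\,\omega(\alpha)$. By (\ref{eq:good}) and condition (a), $\E_\mu\omega_k(\alpha)\le K$, and hence $\E_\mu\ln\omega_k(\alpha)\le\ln K$.

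The second pooling preserves its total weight too, so both of its weights stay at most $2$. Rounding to $\Sigma$ changes the loss by at most $1$. So the analogue of (\ref{eq:regret}) gives
\[
\loss(o_i(t))\le\min\{\loss(g),\loss(g')\}+7 .
\]
Together with (\ref{eq:regret}), this yields
\[
Y\le\loss(\alpha)-\loss(o_i(t))+8\ln\omega_k(\alpha)+7 .
\]
The sequence $a$ depends only on the point. By condition (c), the two losses on the right have the same expectation.
\end{proof}

We now let the hints depend on the good. Put each level in $J$ independently with probability $R/k$, independently of $(i,t,\alpha)\sim\mu$. Level by level, let $y_\ell$ be $g_\ell$ rounded to a multiple of $1/M$. We define $y_\ell$ at every level, but use it as a hint only if $\ell\in J$. For fixed $i$ and $J$, these \emph{true hints} depend on $t$ only through $t_{\le\ell}$, and so does $a_\ell$.

From now on, $\E$ refers to this experiment, and $\avg X_\ell=\frac1k\sum_\ell\E X_\ell$. Given $J$, there are $(M+1)^{|J|}$ vectors of hints, and $\E(M+1)^{|J|}\le e^{MR}$. Since $Y\ge0$, we may sum Property~\ref{pr:cycle} over all of them. This gives
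\begin{equation}\label{eq:Y}
\E Y\le K_1:=(8\ln K+7)\,e^{MR},
\end{equation}
a bound that does not depend on $k$.

Let $\err_\ell=(z^\ell_{v_\ell}-g_\ell)^2$. The next property says that a constant number of hints makes the global candidates follow the forecasts of the good at almost all levels.

\begin{property}[Tracking]\label{pr:track}
For sufficiently large $s$,
\[
\avg\err_\ell=O\big(1/M^2+(\ln K)/R+K_1/k\big).
\]
\end{property}

\begin{proof}
Define $\hat z_\ell$ as $z^\ell_{v_\ell}$ is defined in (\ref{eq:cand}), but with $v'=v(B_i,t')$ for a uniformly random extension $t'$ of $t_{\le\ell}$. Let
\[
Z=\prod_{\ell\in J}\frac{1-\frac12(\alpha_\ell-y_\ell)^2}{1-\frac12(\hat z_\ell-y_\ell)^2}.
\]
Fix $i$ and $J$, and draw $t$ uniformly and $\alpha$ from $\beta_{v(B_i,t)}$. Given $t_{\le\ell}$, the product of the factors before level $\ell$ is a constant times $\psi_\ell(\alpha)$. The $\psi_\ell$-weighted mean of $\alpha_\ell$ is $\hat z_\ell$, and the numerator of the factor at level $\ell$ is concave in $\alpha_\ell$. So including that factor does not increase the expectation, and $Z$ has mean at most $1$.

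By condition (a), $\E_\mu\ln Z\le\ln K$. Since $x\le-\ln(1-x)\le2x$ on $[0,1/2]$, we get
\[
\E\sum_{\ell\in J}(\hat z_\ell-y_\ell)^2\le2\,\E\sum_{\ell\in J}(\alpha_\ell-y_\ell)^2+2\ln K .
\]
The numbers $\hat z_\ell$, $y_\ell$ and $\alpha_\ell$ are independent of the event $\ell\in J$. Therefore
\[
\avg(\hat z_\ell-y_\ell)^2\le2\avg(\alpha_\ell-y_\ell)^2+(2\ln K)/R .
\]
We have $|y_\ell-g_\ell|\le1/M$, and (\ref{eq:Y}) gives $\avg(\alpha_\ell-g_\ell)^2\le2K_1/k$. So $\avg(\hat z_\ell-g_\ell)^2$ satisfies the claimed bound.

It remains to compare $\hat z_\ell$ with $z^\ell_{v_\ell}$. Fix $J$ and the hints, and take a uniformly random slot. Condition on its first $\ell$ windows and on $t_{\le\ell}$, and apply Property~\ref{pr:samp} to the remaining windows. The numerator and denominator of $\hat z_\ell$ have those of $z^\ell_{v_\ell}$ as their means, and have variance at most $k/s$. The denominators are at least $2^{-k}$. So the mean of $|\hat z_\ell-z^\ell_{v_\ell}|$ is at most $2^{k+1}\sqrt{k/s}$.

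Now use condition (b) and sum over all hints. With the true hints,
\[
\E|\hat z_\ell-z^\ell_{v_\ell}|\le K(M+1)^k\,2^{k+1}\sqrt{k/s},
\]
which is at most $1/k$ for large $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dec}]
We show that $g'$ beats $g$ by a constant per level, contrary to (\ref{eq:Y}).

Let $\err_\ell(r,h)$ be the value of $\err_\ell$ when $t_\ell$ is replaced by $(r,h)$. This replacement does not change $\zz^\ell$. If $t_\ell=(r,0)$ holds node $w$, let
\[
V_\ell=(f_w(\zz^\ell)-z^\ell_w)^2,\qquad U_\ell=\err_\ell(r,0)+\err_\ell(r,1)+\err_\ell(r,2).
\]
Otherwise let $V_\ell=U_\ell=0$. In the first case $|a_\ell-f_w(\zz^\ell)|\le1/(2k)$, and $f_w$ is $4$-Lipschitz. Hence
\begin{align*}
(g_\ell-a_\ell)^2&\ge V_\ell/3-\err_\ell(r,0)-1/(4k^2),\\
(g'_\ell-a_\ell)^2&\le32\big(\err_\ell(r,1)+\err_\ell(r,2)\big)+1/(2k^2).
\end{align*}
In the second case $g'_\ell=g_\ell$. So (\ref{eq:Y}) implies
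\begin{equation}\label{eq:gain}
K_1/k\ \ge\ \tfrac13\avg V_\ell-32\avg U_\ell-1/k^2 .
\end{equation}

We first bound the $U_\ell$. For fixed $i$ and $J$ and uniform $t$, the variables $U_\ell-\err_\ell$ are martingale differences bounded by $3$. So their sum has mean absolute value at most $3\sqrt k$. By condition (a), the probability of $(i,t)$ under $\mu$ is at most $Kp_i/|T|$. Therefore
\[
\avg U_\ell\le\avg\err_\ell+3K/\sqrt k .
\]

Next we bound the $V_\ell$. Fix $J$ and the hints, and take a uniformly random slot. The earlier windows and $t_{<\ell}$ determine $\zz^\ell$, which is not a solution. Given them, $V_\ell\in[0,1]$ has mean greater than $\epsilon_0/3$. The same martingale estimate shows that $(k\epsilon_0/3-\sum_\ell V_\ell)_+$ has mean at most $\sqrt k$. Using condition (b) and summing over all hints, we get
\[
\avg V_\ell\ge\epsilon_0/3-Ke^{MR}/\sqrt k .
\]

Substituting these bounds and Property~\ref{pr:track} into (\ref{eq:gain}) gives
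\[
\epsilon_0\le O\Big(\frac1{M^2}+\frac{\ln K}{R}+\frac{K_1}{k}+\frac{Ke^{MR}}{\sqrt k}\Big).
\]
This is false if we choose $M$ and $R$ large in terms of $K$ and $\epsilon_0$, and then choose $k$ large. So some candidate is a solution.
\end{proof}

\section{Remarks and Open Questions}

We close by placing the results among earlier ones and listing what remains open.

\subsection{Earlier Results and Related Ideas}

Exchange equilibria can be computed or approximated efficiently for linear utilities \cite{Jain} and under gross substitutability \cite{CPV}. Beyond such classes they are hard. Chen, Paparas and Yannakakis \cite{CPY} prove \PPAD-hardness for CES utilities with exponent below $-1$. Garg, Mehta, Vazirani and Yazdanbod \cite{GMVY} prove \textbf{FIXP}-hardness of exact Leontief equilibria.

The closest work on constant errors concerns utilities that are not homogeneous. For separable PLC utilities, Deligkas, Fearnley, Hollender and Melissourgos prove constant inapproximability of market clearing \cite{DFHM24}. Under Assumption~\ref{as:pcp}, they also rule out $(1-\delta)$-optimal bundles in Fisher markets for some small $\delta$ \cite{DFHM26}. On the positive side, Garg, Tao and V\'egh \cite{GTV} give every buyer of a concave Fisher market half of her optimal utility. These bounds are for the worst trader or good, and they do not meet. We know of no earlier matching bounds for the volume.

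An $\epsilon$-approximate Leontief equilibrium in the sense of \cite{HT} can be rescaled to a $C$-outcome of volume $1$, with $C=(1+\epsilon)/(1-\epsilon)$. So under Assumption~\ref{as:pcp}, Theorem~\ref{thm:leontief} also refutes the approximation scheme conjectured there, unless $\PPAD\subseteq\textbf{P}$.

Several ingredients of our proofs come from elsewhere.
\begin{itemize}
\item Rationing at given prices is classical \cite{Dreze}.
\item Step 3 of the algorithm is the dual of Eisenberg's program \cite{Eisenberg} with a price floor. Committing to prices gradually is in the spirit of the continuous greedy algorithm \cite{CCPV}.
\item The integral that bounds acyclic flows is the one behind the $1-1/e$ barrier for online matching \cite{KVV}.
\item Rule (\ref{eq:prod}) is a form of the Prod algorithm \cite{CMS}, applied to specialists \cite{FSSW}. Giving hints at random levels is label-efficient prediction \cite{CLS}.
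\item Selecting a global object by agreement with a few local values follows direct-product decoding \cite{IKW}.
\end{itemize}
Anagnostides et al.\ \cite{Fixed} also extract a fixed point from a stationary distribution. They work at inverse-polynomial precision and use a different method.

\subsection{Open Questions}

In the basket economy, prices concentrated on a few blocks are useless, by (\ref{eq:cost}). In the Leontief economy we achieve this with the block traders, and that step costs the factor $O(C^2)$.

\begin{question}[Exact Threshold for LEONTIEF?]
Is there a polynomial-time algorithm that guarantees a constant volume above $1-1/e$, with $C=1$, for plain Leontief utilities?
\end{question}

The analysis of {\tt RisingFloor} uses piecewise linearity only to solve its programs, but it depends on homogeneity throughout.

\begin{question}[Concave Utilities?]
What wealth-weighted fraction of optimal utility can be guaranteed in polynomial time for concave utilities that are not homogeneous?
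\end{question}

\end{document}
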